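# Measurement Efficiency of Augmentation Consistency for Learning from One-Bit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised methods can learn to reconstruct signals from the signs of a few linear measurements, with no ground truth and only one sensing operator. They do so by requiring consistency under augmentations such as shifts. The existing one-bit theory needs many independent operators, and Tachella and Jacques (2023) left the single-operator case open. We settle this case up to logarithmic factors. For every compact group, one Gaussian operator with $m$ rows identifies an invariant signal set of dimension $k$ to accuracy $\widetilde O((k+\kappa)/m)$. Here $\kappa$ depends only on the group action and equals $1$ for cyclic shifts of an image. We then obtain the same rate for average reconstruction error, and extend the analysis to finite samples and adversarial bit flips. Finally, we prove matching lower bounds for every group that permutes the coordinates freely. The main tool is a multiscale comparison that replaces the augmented copies of an error vector by independent Gaussian noise, even when that vector is chosen after the operator.

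## 1 Introduction

In many sensing problems, the signals that one would like to train on have never been observed. A one-bit sensor is an extreme example. It maps $x\in\mathbb R^n$ to the code $\operatorname{sign}(Ax)\in\{\pm1\}^m$, often with $m\ll n$. No number of such codes reveals anything about the null space of $A$ without further assumptions.

Symmetry is a natural assumption. If every shift of a signal is again a signal, then shifting a correct reconstruction and measuring it again must produce a valid code. Tachella and Jacques (2023) showed experimentally that networks trained with augmentation consistency can approach supervised performance. Their theory concerns a different setting. With $M$ *independent* Gaussian operators, a $k$-dimensional signal set is identified to accuracy $\widetilde O((k+n/M)/m)$. A single operator with augmentations $T$ supplies the virtual operators $AT$, which all share the same randomness. They left the extension to such operators open. For $M=1$ their bound is informative only when $m\gtrsim n$.

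This leads to the question studied here:

> *Can one binary sensor, together with augmentation consistency, do the work of many independent sensors?*

We show that it can. Our viewpoint resembles that of Yang et al. (2022), who treat data augmentation consistency (DAC) as a constraint that shrinks the candidate class. They measure its strength by the rank of a matrix of differences between augmented samples. In our problem each error vector has its own matrix of differences. Errors for which this matrix has small stable rank are few, and errors for which it has large stable rank face many nearly independent constraints. We show that these effects balance at every scale.

Our **main contributions** are:

- **Identification from one operator.** A consistency penalty computed from codes alone is equivalent to the distance from the unknown signal set, down to accuracy $\widetilde O((k+\kappa)/m)$. This holds for every compact group and for finite lists of augmentations.
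- **Reconstruction without ground truth.** Every invariant distribution that explains the codes yields a decoder with the same average accuracy. No complexity restriction is placed on the fitted distribution.
- **Matching lower bounds.** For free permutation actions, both rates are minimax optimal up to logarithms. The argument also shows that the term $k/m$ in the bound for independent operators is necessary.

## 2 Related Work

**Empirical findings.** Equivariant imaging (Chen et al., 2021) trains a reconstruction network by transforming its output, measuring it again and enforcing consistency. It was adapted to binary measurements by Tachella and Jacques (2023), and to saturated measurements by Sechaud et al. (2026). Tachella and Davies (2026) survey the area.

**Theoretical studies.** The closest work is Tachella and Jacques (2023). Besides the upper bound above, they prove a lower bound of order $n/(mM)$. The set estimator that we analyze is theirs. For unquantized measurements, Tachella et al. (2023) introduced the group parameter $\kappa$ and proved exact identifiability for cyclic groups when $m>2k+\kappa+1$. That result is qualitative and gives no error bound after quantization. We know of no earlier single-operator guarantee for one-bit identification of general invariant sets with $m\ll n$.

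When the signal set is known, the rate $\widetilde O(k/m)$ is classical (Jacques et al., 2013; Oymak and Recht, 2015). One-bit recovery of a known model has also been studied with circulant matrices (Dirksen et al., 2020). Our problem has a further difficulty: each augmented copy of a false candidate may match the code of a different true signal.

**Proof techniques.** We chain in an operator norm, as Krahmer et al. (2014) do for circulant matrices. We refine the chain by the energy increment argument of weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009), and replace its increments one at a time in the manner of Lindeberg. Softened Hamming distances appear in Plan and Vershynin (2014). Yang et al. (2022) take a similar viewpoint, as described above.

## 3 Problem Setup and Augmentation Consistency

Let $m,n\ge2$. The unknown signal set $\mathcal X\subseteq\mathbb S^{n-1}$ is nonempty and compact. Write $\mathcal N(\mathcal X,r)$ for the size of its smallest $r$-net.

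**Assumption 1 (Low dimension).** For some $k\ge1$, we have $\mathcal N(\mathcal X,r)\le r^{-k}$ for all $0<r\le1/(mn)$.

A set of upper box-counting dimension less than $k$ satisfies this for all large $m$.

The set $\mathcal X$ is fixed before drawing $A\in\mathbb R^{m\times n}$, which has independent standard Gaussian entries and rows $a_i^\top$. The code of $v$ is $q(v)=\operatorname{sign}(Av)$, with $\operatorname{sign}(0)=1$. The set of valid codes is $\mathcal Y=q(\mathcal X)$. We write $d_H$ for Hamming distance divided by $m$.

**Definition 1 (Invariant augmentation).** An invariant augmentation is a random orthogonal matrix $T$, with a known law that does not depend on $A$, such that $T\mathcal X=\mathcal X$ almost surely. Its parameter is
$$\kappa=\big\|\mathbb E\,\operatorname{vec}(T)\operatorname{vec}(T)^\top\big\|.$$

Suppose that $T$ is Haar distributed on a compact group. Then $\kappa=\max_\pi c_\pi/d_\pi$, where $c_\pi$ and $d_\pi$ are the multiplicity and dimension of the complex irreducible representation $\pi$ (Lemma 4). If a finite group $G$ permutes the coordinates freely, then $\kappa=n/|G|$.

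**Augmentation consistency.** For a unit vector $v$, define the penalty and the reduced candidate class
$$R(v)=\mathbb E_T\,d_H\big(q(Tv),\mathcal Y\big),\qquad \widehat{\mathcal X}=\{v\in\mathbb S^{n-1}:R(v)=0\}.$$
Both can be formed without seeing a signal, and $\mathcal X\subseteq\widehat{\mathcal X}$.

Throughout, $\xi\in(0,1/2]$ is a failure probability and $\Lambda=\log(mn/\xi)$. The notation $\widetilde O$ hides powers of $\Lambda$. The constants $c,C$ are absolute unless stated otherwise.

## 4 Set Identification with a Single Operator

**Theorem 1 (Informal result on identification, formally in Theorem 4).** With probability at least $1-\xi$, every unit vector $v$ satisfies
$$c\operatorname{dist}(v,\mathcal X)-\widetilde O\Big(\frac{k+\kappa}{m}\Big)\le R(v)\le C\sqrt\Lambda\operatorname{dist}(v,\mathcal X)+\widetilde O\Big(\frac{k+\kappa}{m}\Big).$$
In particular, $\widehat{\mathcal X}$ is within Hausdorff distance $\widetilde O((k+\kappa)/m)$ of $\mathcal X$.

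**Remark 1 (Why one operator suffices).** For an error $e=v-x$, the differences between augmented copies form the matrix $\Delta=[T_1e,\dots,T_Me]$. Its stable rank $\|\Delta\|_F^2/\|\Delta\|^2$ plays the role of the rank $d_{\mathrm{aug}}$ of Yang et al. (2022).

The proof splits $e$ into pieces indexed by $L=1,2,4,\dots$. The piece at scale $L$ is described by $\widetilde O((k+\kappa)L)$ bits, and $L$ random augmentations test it almost independently. The description cost per test is thus $\widetilde O(k+\kappa)$ at every scale. An error of size $\delta$ affects about $\delta m$ bits per test, so it is detected once $\delta m$ exceeds that cost.

**Example 1.** Fix an unknown template image with $n$ pixels. Let $\mathcal X$ consist of the unit vectors that are linear combinations of $d$ of its two-dimensional cyclic shifts. This set lies in at most $n^d$ subspaces of dimension at most $d$, so Assumption 1 holds with $k=3d$. Also $\kappa=1$. Hence $\widetilde O(d/\delta)$ bits per image identify $\mathcal X$ to accuracy $\delta$, although the template has $n$ unknown entries.

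**Remark 2 (Limited augmentations).** Suppose that we use only $M$ Haar samples from a group with parameter $\kappa$. By (F1) in Appendix D, the uniform law on them has parameter at most $2\kappa+(n/M)\log(n^2/\xi)$ with probability at least $1-\xi$. The error is then $\widetilde O((k+\kappa+n/M)/m)$. For $M\le n/\kappa$, this is the rate known for $M$ independent sensors.

## 5 Beyond Set Identification

Let $T$ be Haar distributed on a compact group $G\subseteq O(n)$, and let $\mu$ be a $G$-invariant distribution on $\mathcal X$. Draw $x_1,\dots,x_N$ independently from $\mu$. We observe codes $y_i$ that may be adversarially corrupted, subject to $\frac1N\sum_i d_H(y_i,q(x_i))\le\beta$.

We fit a distribution $\nu_i$ on the sphere to each code, under a hard consistency constraint:
$$\min_{\nu_1,\dots,\nu_N}\ \frac1N\sum_{i=1}^N\mathbb E_{v\sim\nu_i}d_H(q(v),y_i)\quad\text{s.t.}\quad\frac1N\sum_{i=1}^N\nu_i\ \text{ is $G$-invariant}.\tag{1}$$
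Take any feasible point whose value is within $1/m$ of the infimum, and let $\widehat x_i$ be the mean of $\nu_i$.

**Theorem 2 (Informal result on reconstruction, formally in Theorem 5).** With probability at least $1-\xi$ over $A$, for every $r>0$,
$$\mathbb E\,\frac1N\sum_{i=1}^N\|\widehat x_i-x_i\|=\widetilde O\Big(\frac{k+\kappa}{m}+\beta+r+\sqrt{\mathcal N(\mathcal X,r)/N}\Big).$$

At the population level, choose any invariant $\nu$ with the same code distribution as $\mu$. The decoder $y\mapsto\mathbb E_\nu[v\mid q(v)=y]$ then has average error $\widetilde O((k+\kappa)/m)$. When $\kappa\lesssim k$, this is the rate available to a decoder that is told the signal set.

## 6 Optimality of the Rates

**Theorem 3 (Informal lower bounds, formally in Theorem 6).** Let a finite group permute the coordinates freely, with $k\le n$ and $m\ge k+\kappa$. In the worst case, every method has identification error $\Omega\big((k+\kappa)/(m\log(mn))\big)$ and average reconstruction error $\Omega((k+\kappa)/m)$.

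The term $\kappa/m$ and the reconstruction bound follow by counting cells, as in Jacques et al. (2013) and Tachella and Jacques (2023). The term $k/m$ for identification needs a separate construction, in which a small sphere of signals hides whether its center is also a signal.

## 7 Conclusion

Augmentation consistency lets a single Gaussian sensor learn an invariant model from one-bit data at the rate $\widetilde O((k+\kappa)/m)$. The upper bounds hold for every compact group, and they are optimal up to logarithms for free permutation actions such as image shifts. These are statistical guarantees: we do not give an efficient algorithm for (1), and the sample size in Theorem 2 can be exponential in $k$. We have not optimized the logarithms.

## Appendix A. Set Identification

**Theorem 4 (Formal restatement of Theorem 1).** There is an absolute constant $C_0$ with the following property. Under Assumption 1 and Definition 1, put
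$$\delta_*=C_0(k+\kappa)\Lambda^7/m.$$
With probability at least $1-\xi$, for all $v\in\mathbb S^{n-1}$ and $x,x'\in\mathcal X$:

- **(a)** $\operatorname{dist}(v,\mathcal X)\le C_0R(v)+\delta_*$.
- **(b)** $\mathbb E_T\,d_H(q(Tv),q(Tx))\le C_0\sqrt\Lambda\,\|v-x\|+\delta_*$.
- **(c)** $\|x-x'\|\le C_0\,d_H(q(x),q(x'))+\delta_*$ and $d_H(q(x),q(x'))\le\|x-x'\|+\delta_*$.

Part (c) is standard, and we include its proof for completeness. The facts (F1)–(F4) are stated in Appendix D.

Until the last step of the proof, $T$ is uniform on a fixed list $T_1,\dots,T_M$ with $\log M\le3\Lambda$ and parameter at most $\kappa$. We write $\mathbb E_g$ for the average over $g\in[M]$, $\mathbb B$ for the Euclidean unit ball of $\mathbb R^n$, and $\Pi_W$ for the projector onto $W$. Define the norm
$$\|e\|_*=M^{-1/2}\big\|[T_1e,\dots,T_Me]\big\|=\big\|\mathbb E_g\,T_gee^\top T_g^\top\big\|^{1/2}.$$
Taking the trace gives $\|e\|\le\sqrt n\,\|e\|_*$.

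### A.1 A regular chain of approximations

Fix deterministic subspaces $(V_\theta)_{\theta\in\Theta}$ of $\mathbb R^n$, with $\dim V_\theta\le2$ and $\log|\Theta|\le21k\Lambda$. Later, a test indexed by $\theta$ will be allowed to inspect $A$ on $V_\theta$.

**Lemma 1.** Let $\eta\in(0,1)$ and $K=C(k+\kappa)\Lambda/\eta^2$. One can assign to each $h\in\mathbb B$ a sequence $h_0,h_1,\ldots\in\mathbb B$, with $h_{-1}=0$, such that the following hold for every $j\ge0$.

1. $\|h-h_j\|_*\le2\cdot2^{-j/2}$.
2. $\|\Pi_WT_g(h-h_j)\|\le\eta$ for every $g$ and every subspace of the form
$$W=\sum_{l=1}^{2^j}\big(V_{\theta_l}+\operatorname{span}\{T_{g_l}h_{j-1},T_{g_l}h_j\}\big).$$
3. The set $\mathcal C_j$ of initial segments $(h_0,\dots,h_j)$ that occur satisfies $\log|\mathcal C_j|\le K2^j$.

*Proof.* Let $B_i=M^{-1/2}[T_1\mathbf e_i,\dots,T_M\mathbf e_i]$, where $\mathbf e_i$ is the $i$th basis vector. Then $\sum_iB_iB_i^\top=I_n$. Also $\sum_iB_i^\top B_i=M^{-1}[\operatorname{tr}(T_g^\top T_{g'})]_{g,g'}$, which has norm at most $\kappa$. By (F2), a standard Gaussian vector has expected $\|\cdot\|_*$ norm at most $C\sqrt{(1+\kappa)\Lambda}$. By (F3), $\mathbb B$ has a $2^{-j/2}$-net in $\|\cdot\|_*$ whose log-cardinality is at most $C(1+\kappa)\Lambda2^j$.

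Suppose that $h_{j-1}$ has been chosen. Pick a net point $z$ such that $h$ belongs to the compact convex set
$$Q=\{u\in\mathbb B:\|u-z\|_*\le2^{-j/2}\}.$$
Every point of $Q$ satisfies item 1. Start from $u=z$.

If item 2 fails for $h_j=u$, choose a violating pair $(g,W)$. The subspace $T_g^\top W$ has dimension at most $4\cdot2^j$. Its unit sphere has a fixed $1/2$-net with at most $5^{4\cdot2^j}$ points, and one such point $w$ satisfies $\langle w,h-u\rangle\ge\eta/2$. Replace $u$ by the Euclidean projection of $u+\eta w/2$ onto $Q$.

Since $h\in Q$, this decreases $\|h-u\|^2$ by at least $\eta^2/4$. The process therefore stops after at most $16/\eta^2$ updates. Let $h_j$ be its final point.

Given $h_{j-1}$, $z$ and the current $u$, an update is determined by $g$, the pairs $(g_l,\theta_l)$ and the net point $w$. There are at most $M(5^4M|\Theta|)^{2^j}$ choices. Hence the log-number of possible $h_j$, given $h_{j-1}$, is at most $C(k+\kappa)\Lambda2^j/\eta^2$. Summing over levels proves item 3. ∎

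### A.2 Replacing augmented errors by Gaussian noise

For $p\in\mathbb R^m$ and an integer $1\le s\le m$, let $|p|_s$ be the root mean square of the $s$ entries of $p$ that are largest in absolute value. This is a norm, and
$$|p|_s\le\min\{\|p\|_\infty,\ \|p\|/\sqrt s\}.$$
Let $\gamma\sim N(0,I_m)$ be independent of $A$. Then $\mathbb E|\gamma|_s\le\omega:=\sqrt{2\Lambda}$.

A *test* $\phi_\theta:\mathbb R^m\to\mathbb R$ is a function that is $1$-Lipschitz for $|\cdot|_s$ and depends on $A$ only through $A\Pi_{V_\theta}$. This dependence need only be measurable. In particular, a test can select the rows that are close to a sign change.

**Lemma 2.** For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Fix tests $(\phi_\theta)_{\theta\in\Theta}$, with $C_\epsilon(k+\kappa)\Lambda^7\le s\le m$. There is a deterministic set $\mathcal C_0\subseteq\mathbb B$ with $\log|\mathcal C_0|\le C_\epsilon(k+\kappa)\Lambda^4$ such that the following holds with probability at least $1-e^{-10\Lambda}$.

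For every $h\in\mathbb B$ there are $h_0\in\mathcal C_0$ and $\sigma\in[0,3]$ with $\big|\sigma^2-\|h-h_0\|^2\big|\le\epsilon$ such that, for every map $\theta:[M]\to\Theta$,
$$\Big|\mathbb E_g\,\phi_{\theta(g)}(AT_gh)-\mathbb E_g\mathbb E_\gamma\,\phi_{\theta(g)}(AT_gh_0+\sigma\gamma)\Big|\le\epsilon.$$

*Proof.* Constants in this proof may depend on $\epsilon$.

**Step 1: The chain.** Choose an integer $J\le C\Lambda$ with $2\sqrt n\,2^{-J/2}\le\epsilon e^{-7\Lambda}/4$. Define $\eta$ by $J\eta(6\omega+4)=\epsilon/4$. Apply Lemma 1, which gives $K\le C(k+\kappa)\Lambda^4$ and
$$\|h-h_J\|\le\epsilon e^{-7\Lambda}/4.\tag{2}$$
Put $e_j=h_{j+1}-h_j$ and $\sigma_j^2=\sum_{i=j}^{J-1}\|e_i\|^2$.

Item 2 at level $j+1$, with $g=g_1$, gives $|\langle h-h_{j+1},e_j\rangle|\le2\eta$. Expanding $\|(h-h_{j+1})+e_j\|^2$ and summing over $j$ yields
$$\big|\sigma_0^2-\|h-h_0\|^2\big|\le4J\eta+\|h-h_J\|^2\le\epsilon.$$
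We take $\sigma=\sigma_0$. In particular, all $\sigma_j\le3$.

Write $\phi_{\theta,t}(p)=\mathbb E_\gamma\phi_\theta(p+t\gamma)$. This is again a test, and $|\phi_{\theta,t}-\phi_{\theta,t'}|\le\omega|t-t'|$.

**Step 2: A fixed tuple.** Fix $j<J$, a segment in $\mathcal C_{j+1}$, and $t\in\eta\mathbb Z\cap[0,3]$. Put $L=2^j$ and $e=e_j$, so that $\|e\|\le2$ and $L\|e\|_*^2\le16$. Define
$$D(g,\theta)=\phi_{\theta,t}(AT_gh_j+AT_ge)-\mathbb E_\gamma\phi_{\theta,t}(AT_gh_j+\|e\|\gamma).$$
Call $(g_1,\dots,g_L)$ *spread* if
$$\big\|[T_{g_1}e,\dots,T_{g_L}e]\big\|^2\le\Gamma:=32+4\big(9\Lambda+\log(1/\eta)\big).$$
Note that $\Gamma\le C\Lambda$. By (F1), a uniformly random tuple is spread with probability at least $1-\eta e^{-8\Lambda}$.

Fix a spread tuple and indices $\theta_1,\dots,\theta_L$. Set
$$W=\sum_{l=1}^L\big(V_{\theta_l}+\mathbb R\,T_{g_l}h_j\big),\qquad e_l'=\Pi_WT_{g_l}e,\qquad e_l''=\Pi_{W^\perp}T_{g_l}e.$$
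At each of the levels $j$ and $j+1$, the space $W$ is contained in a subspace allowed by item 2. Therefore $\|e_l'\|\le2\eta$. The matrices $[e_l']_l$ and $[e_l'']_l$ both have norm at most $\sqrt\Gamma$.

Let
$$D_l''=\phi_{\theta_l,t}(AT_{g_l}h_j+Ae_l'')-\mathbb E_\gamma\phi_{\theta_l,t}(AT_{g_l}h_j+\|e_l''\|\gamma).$$
The Lipschitz property gives $|D(g_l,\theta_l)-D_l''|\le|Ae_l'|_s+2\eta\omega$.

Condition on $A\Pi_W$. This fixes the tests $\phi_{\theta_l,t}$ and the vectors $AT_{g_l}h_j$, while $A\Pi_{W^\perp}$ remains standard Gaussian. Each $D_l''$ then has mean zero. Changing $A\Pi_{W^\perp}$ by a matrix $E$ changes $\frac1L\sum_lD_l''$ by at most
$$\frac1{L\sqrt s}\sum_l\|Ee_l''\|\le\frac{\|E[e_l'']_l\|_F}{\sqrt{Ls}}\le\sqrt{\frac{\Gamma}{Ls}}\,\|E\|_F.$$
The function $A\mapsto\frac1L\sum_l|Ae_l'|_s$ has the same Lipschitz bound, and its mean is at most $2\eta\omega$. Applying (F4) to both functions gives, with probability at least $1-3e^{-u}$,
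$$\Big|\frac1L\sum_lD(g_l,\theta_l)\Big|\le4\eta\omega+2\sqrt{\frac{2\Gamma u}{Ls}}.\tag{3}$$

**Step 3: All selections.** At level $j$, Step 2 involves at most $e^{2KL}(1+3/\eta)(M|\Theta|)^L$ choices. Take $u=CKL$ with $C$ large, and take a union bound over these choices and over $j$. Markov's inequality for $\|A\|_F^2$ also gives $\|A\|\le e^{7\Lambda}$ except with probability $e^{-13\Lambda}$. Thus, with probability at least $1-e^{-10\Lambda}$, this norm bound holds and the left side of (3) is always at most $4\eta\omega+C\sqrt{K\Lambda/s}$.

Fix such an $A$ and any map $\theta(\cdot)$. Average over uniformly random tuples, with $\theta_l=\theta(g_l)$. We always have $|D|\le2\|A\|+2\omega\le e^{8\Lambda}$, so the tuples that are not spread contribute at most $\eta$. Hence
$$|\mathbb E_gD(g,\theta(g))|\le4\eta\omega+\eta+C\sqrt{K\Lambda/s}.\tag{4}$$

**Step 4: Telescoping.** Let $F_j=\mathbb E_g\phi_{\theta(g),\sigma_j}(AT_gh_j)$. Choose a grid point $t$ within $\eta$ of $\sigma_{j+1}$. Then $(t^2+\|e_j\|^2)^{1/2}$ is within $\eta$ of $\sigma_j$. Since independent Gaussian variances add, (4) gives
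$$|F_{j+1}-F_j|\le6\eta\omega+\eta+C\sqrt{K\Lambda/s}.$$
Summing over $j$,
$$|F_J-F_0|\le\epsilon/4+C\sqrt{(k+\kappa)\Lambda^7/s}\le\epsilon/2$$
when $C_\epsilon$ is large. By (2), $F_J$ is within $\epsilon/4$ of $\mathbb E_g\phi_{\theta(g)}(AT_gh)$. ∎

### A.3 Proof of Theorem 4

Let $\mathcal X_0\subseteq\mathcal X$ be an $e^{-9\Lambda}$-net with $\log|\mathcal X_0|\le9k\Lambda$. Write $\bar x$ for a net point nearest to $x$.

**Lemma 3.** With probability at least $1-e^{-10\Lambda}$, part (c) of Theorem 4 holds, and for all $x\in\mathcal X$ and $t\ge0$,
$$\|A(x-\bar x)\|_\infty\le1/m,\qquad\#\{i:|a_i^\top x|\le t\}\le C(mt+k\Lambda).\tag{5}$$

*Proof.* The first bound follows from $\|A\|\le e^{7\Lambda}$.

For $x\in\mathcal X_0$ and $t\in\{1/m,2/m,\dots,2\}$, the count in (5) is binomial with mean at most $mt$. Apply (F1) with $u=Ck\Lambda$ and a union bound. The first bound extends the result to all $x$ and $t\le1$. The case $t>1$ is trivial.

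For $x,x'\in\mathcal X_0$, the count $m\,d_H(q(x),q(x'))$ is binomial. Its success probability $\angle(x,x')/\pi$ lies between $\|x-x'\|/\pi$ and $\|x-x'\|/2$. The binomial bounds in (F1) prove (c) on the net, with additive error $Ck\Lambda/m$. By (5), replacing $x$ by $\bar x$ changes at most $Ck\Lambda$ bits. This extends (c) to $\mathcal X$. ∎

*Proof of Theorem 4.* We may assume $\delta_*<2$, since the claims are otherwise trivial. We work on the event of Lemma 3 and take $C_0$ sufficiently large.

**Part (a): The tests.** Fix $\delta\in\{4,2,1,\dots\}$ with $\delta\ge\delta_*$. Put
$$\tau=1/400,\qquad s=\lceil\tau\delta m/4\rceil,\qquad\psi(u)=\min\{\max(u,0),\tau\}.$$
For $x'\in\mathcal X_0$, a row satisfies $\tau\delta\le|a_i^\top x'|\le2\tau\delta$ with probability at least $3\tau\delta/4$. By (F1), every $x'\in\mathcal X_0$ has at least $s$ such rows, except with probability $|\mathcal X_0|e^{-\tau\delta m/8}\le e^{-10\Lambda}$. Let $S(x')$ index the first $s$ of them.

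Take $\Theta=\mathcal X_0\times\mathcal X_0\times[M]$. For $\theta=(x',x,g)$, let $V_\theta=\operatorname{span}\{x',T_gx\}$ and
$$\phi_\theta(p)=\frac1s\sum_{i\in S(x')}\psi\Big(-q(x')_i\big(a_i^\top T_gx/\delta+p_i\big)\Big).$$
Set $\phi_\theta=0$ if $S(x')$ is undefined. These are tests, because $\frac1s\sum_{i\in S}|p_i|\le|p|_s$ whenever $|S|=s$. Apply Lemma 2 with $\epsilon=\tau/600$.

We need one further event. For $\theta=(x',x,g)$ and $h_0\in\mathcal C_0$, write
$$T_g(x+\delta h_0)=\alpha x'+\delta\lambda w,\qquad w\perp x',\quad\|w\|=1,\quad\lambda\ge0.\tag{6}$$
Here $|\alpha|\le5$, and $w$ is deterministic. Given $Ax'$, the variables $\zeta_i=-q(x')_i\,a_i^\top w$ are independent standard Gaussians. Each exceeds $1$ with probability greater than $0.15$. By (F1), for every $(\theta,h_0)$, at least $s/20$ indices in $S(x')$ have $\zeta_i\ge1$. This fails with probability at most $|\Theta||\mathcal C_0|e^{-s/40}\le e^{-10\Lambda}$.

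**Part (a): Detecting a false candidate.** Let $v$ be a unit vector with $\delta/4\le\operatorname{dist}(v,\mathcal X)\le\delta/2$. Write $v=x+\delta h$ with $x\in\mathcal X_0$ and $h\in\mathbb B$. For each $g$, choose $x_g\in\mathcal X$ whose code is nearest to $q(T_gv)$, and put $\theta(g)=(\bar x_g,x,g)$.

By (5) and $\tau\delta>1/m$, the codes of $x_g$ and $\bar x_g$ agree on $S(\bar x_g)$. A term of $\phi_{\theta(g)}(AT_gh)$ is therefore positive only if $q(T_gv)_i\ne q(x_g)_i$. Thus
$$\mathbb E_g\phi_{\theta(g)}(AT_gh)\le\tau mR(v)/s.\tag{7}$$

Let $h_0,\sigma$ be given by Lemma 2. Fix $g$, put $x'=\bar x_g$, and use (6). By the symmetry of $\gamma$,
$$\mathbb E_\gamma\phi_{\theta(g)}(AT_gh_0+\sigma\gamma)=\frac1s\sum_{i\in S(x')}\mathbb E_{\gamma_i}\psi\Big(-\frac{\alpha|a_i^\top x'|}{\delta}+\lambda\zeta_i+\sigma\gamma_i\Big).\tag{8}$$
We claim that the argument of $\psi$ is at least $\tau/2$ whenever $\zeta_i\ge1$ and $\gamma_i\ge1$.

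If $\lambda+\sigma\ge1/32$, the argument is at least $1/32-10\tau\ge\tau$.

Otherwise, $\|h-h_0\|\le(\sigma^2+\epsilon)^{1/2}\le1/16$. The component of $T_gv$ orthogonal to $x'$ then has norm at most $\delta/32+\delta/16<\delta/10$. If $\langle T_gv,x'\rangle\ge0$, this would give $\|T_gv-x'\|\le\sqrt2\,\delta/10<\delta/4$, which is impossible because $T_g^\top x'\in\mathcal X$. Since $\delta\le4$, it follows that $\langle T_gv,x'\rangle\le-0.9$. Hence $\alpha\le-0.9+\delta/16\le-1/2$, and the argument is at least $\tau/2$. This proves the claim.

Consequently, (8) is at least $\frac1{20}\cdot0.15\cdot\frac\tau2\ge\tau/300$. Lemma 2 and (7) give
$$R(v)\ge\frac{s}{600m}\ge c\,\delta.$$
Every $v$ at distance at least $\delta_*$ from $\mathcal X$ is covered by one of at most $m$ values of $\delta$. This proves (a) for the list.

**Part (b).** Put $s=\lceil\delta_*m/8\rceil$. Apply Lemma 2 with the single test $\phi(p)=|p|_s$ and $\epsilon=1/2$. By (F4), we have $|AT_gh_0|_s\le\omega+1$ for all $g$ and $h_0\in\mathcal C_0$, except with probability $M|\mathcal C_0|e^{-s/2}\le e^{-10\Lambda}$. Lemma 2 and homogeneity then give
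$$\mathbb E_g|AT_gh|_s\le(4\omega+2)\|h\|\qquad\text{for all }h\in\mathbb R^n.$$
Take $h=v-x$. If $q(T_gv)_i\ne q(T_gx)_i$, then $|a_i^\top T_gx|\le|a_i^\top T_gh|$. Outside a set of $s$ rows, the right side is at most $|AT_gh|_s$. Applying (5) to $T_gx\in\mathcal X$ gives
$$d_H(q(T_gv),q(T_gx))\le s/m+C|AT_gh|_s+Ck\Lambda/m.$$
Averaging over $g$ proves (b). The total failure probability for the list is at most $(3m+3)e^{-10\Lambda}\le e^{-3\Lambda}$.

**General augmentations.** Draw a list of $M=\lceil5n\Lambda\rceil$ independent copies of $T$, so that $\log M\le3\Lambda$. By (F1), its parameter is at most $2\kappa+1$, except with probability $e^{-3\Lambda}$. After doubling $C_0$, the list versions of (a) and (b) therefore fail with joint probability at most $2e^{-3\Lambda}$. The failure event is a projection of a Borel set, so it is universally measurable.

By Markov's inequality, for all $A$ outside a set of probability $2me^{-3\Lambda}\le\xi/2$, the failure probability over lists is at most $1/m$. Fix such an $A$ and any $v,x$. Averaging the list inequalities proves (a) and (b), with an additional error of at most $2/m$. Enlarging $C_0$ absorbs this error. Part (c) is in Lemma 3. ∎

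## Appendix B. Reconstruction

**Theorem 5 (Formal restatement of Theorem 2).** Let $T$ be Haar distributed on a compact group $G$, and fix $A$ satisfying the conclusions of Theorem 4.

**(a)** Let $(v,x)$ be any random pair in $\mathbb S^{n-1}\times\mathcal X$ such that the law of $v$ is $G$-invariant. Its joint law may depend on $A$. Then
$$\mathbb E\|v-x\|\le C\sqrt\Lambda\,\big(\mathbb E\,d_H(q(v),q(x))+\delta_*\big).$$

**(b)** In the setting of Section 5, for every $r>0$,
$$\mathbb E\,\frac1N\sum_i\|\widehat x_i-x_i\|\le C\sqrt\Lambda\,\Big(\delta_*+\beta+r+\sqrt{\mathcal N(\mathcal X,r)/N}\Big).$$

*Proof.* (a) Put $H=\mathbb E\,d_H(q(v),q(x))$. Draw $T$ independently of $(v,x)$ and set $w=T^\top v$. By invariance, $w$ is independent of $T$. Hence $\mathbb ER(w)=\mathbb E\,d_H(q(v),\mathcal Y)\le H$.

Let $z$ be a measurable choice of nearest point to $w$ in $\mathcal X$. Parts (a), (b) and (c) of Theorem 4 give, in turn,
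$$\mathbb E\|v-Tz\|=\mathbb E\|w-z\|\le C_0H+\delta_*,$$
$$\mathbb E\,d_H(q(v),q(Tz))\le C_0\sqrt\Lambda\,(C_0H+\delta_*)+\delta_*,$$
$$\mathbb E\|Tz-x\|\le C_0\big(H+\mathbb E\,d_H(q(v),q(Tz))\big)+\delta_*.$$
The triangle inequality proves (a).

For the population decoder in Section 5, draw $x\sim\mu$, and then draw $v\sim\nu$ conditioned on $q(v)=q(x)$. Then $v\sim\nu$ and $H=0$, and Jensen's inequality gives the stated error.

(b) Partition $\mathcal X$ into at most $\mathcal N(\mathcal X,r)$ Borel cells of diameter at most $2r$. Let $Z$ be the total variation distance between the empirical and true cell distributions. By Cauchy–Schwarz, $\mathbb EZ\le\frac12\sqrt{\mathcal N(\mathcal X,r)/N}$.

Condition on the sample and the observed codes. Couple a uniform index $I\in[N]$ with $v\sim\mu$ so that $v$ and $x_I$ lie in the same cell with probability $1-Z$. The conditional laws of $v$ given $I=i$ are feasible in (1). By Theorem 4(c), their cost is at most $\beta+2r+\delta_*+Z$.

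Now draw $v\sim\nu_I$ from the fitted solution. Its law is invariant, and
$$\mathbb E\,d_H(q(v),q(x_I))\le2\beta+2r+\delta_*+Z+1/m.$$
Apply (a) and Jensen's inequality, and average over the sample. ∎

## Appendix C. Lower Bounds

**Theorem 6 (Formal restatement of Theorem 3).** Let a finite group $G$ permute the coordinates freely, so that $\kappa=n/|G|\ge1$. Let $1\le k\le n$ and $m\ge k+\kappa$.

**(a)** For every set estimator based on $(A,\mathcal Y)$, there is an invariant $\mathcal X$ satisfying Assumption 1 on which its Hausdorff error is at least $c(k+\kappa)/(m\log(mn))$ with probability at least $1/3$.

**(b)** For every decoder based on $A$, the code distribution and the test code $q(x)$, there is an invariant $\mu$, supported on such a set, for which $\mathbb E_{A,\,x\sim\mu}\|\widehat x-x\|\ge c(k+\kappa)/m$.

*Proof.* For randomized methods, condition on the random seed.

**The term $\kappa/m$.** Draw $x$ uniformly from the sphere. Let $\mathcal X=Gx$, and let $\mu$ be uniform on this orbit. It has at most $n$ points, so Assumption 1 holds. Given $A$, the code set and code distribution are functions of the $m|G|$ signs $(q(T_gx))_g$. Put $\delta=\kappa/(140m)$.

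Choose a point $w$ of the estimated set. Hausdorff error below $\delta$ requires $\|T_g^\top w-x\|\le\delta$ for some $g$. By Lemma 5, this has probability at most $|G|4^{-(n-1)}\le1/2$.

For decoding, write the test signal as $T_gx$ and reveal $g$. Lemma 5 again gives error at least $\delta$ with probability at least $1/2$. In both problems, averaging over $x$ yields a fixed hard orbit.

**The term $k/m$ in (b).** The previous bound suffices for $k<6$. Otherwise, put $d=\lfloor k/3\rfloor$. Let $\mu$ be the law of $T_gx$, where $g$ is uniform and $x$ is uniform on the unit sphere of a fixed $d$-dimensional subspace. Its support has covering number at most $n(3/r)^d\le r^{-k}$. Reveal $\mu$ and $g$ to the decoder. Lemma 5 gives error at least $d/(70m)$ with probability at least $1/2$.

**The term $k/m$ in (a).** Again put $d=\lfloor k/3\rfloor$. The first bound suffices unless $d\ge2\log(8n)$, so assume this. Let $v$ be the first basis vector, and let $U\subseteq v^\perp$ have dimension $d$. Put
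$$t=\frac d{4m},\qquad\delta=\frac{t}{\sqrt{2\log(16mn)}},\qquad\mathcal S=\Big\{\frac{v+\delta h}{\sqrt{1+\delta^2}}:h\in U,\ \|h\|=1\Big\}.$$
Consider $\mathcal X=G\mathcal S$ and $\mathcal X'=G\mathcal S\cup Gv$. Their covering numbers are at most $2n(3/r)^d\le r^{-k}$. Points of $\mathcal S$ are at distance between $\delta/2$ and $\delta$ from $v$, and $Gv$ consists of basis vectors. Hence the two sets are at Hausdorff distance at least $\delta/2$.

Fix $g$ and let $I=\{i:|a_i^\top T_gv|\le t\}$. By (F1), $|I|<d$ except with probability $e^{-d/2}\le1/(8n)$. In that case, choose a unit $h\in U$ with $a_i^\top T_gh=0$ for all $i\in I$, using only $I$ and the rows indexed by $I$.

Given $AT_gv$ and those rows, the values $a_i^\top T_gh$ for $i\notin I$ are standard Gaussians. All are at most $t/\delta$ in absolute value, except with probability $1/(8n)$. When both events hold, $q(T_g(v+\delta h))=q(T_gv)$.

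A union bound over $g$ shows that $q(\mathcal X)=q(\mathcal X')$ with probability at least $3/4$. On one of the two sets, the estimator therefore has error at least $\delta/4$ with probability at least $3/8$. ∎

The last construction uses only that each operator is Gaussian. For $M$ independent operators and $d\ge2\log(8M)$, it applies to $\mathcal S$ and $\mathcal S\cup\{v\}$, with $M$ in place of $n$ in the logarithms. It gives error $\Omega\big(k/(m\sqrt{\log(mM)})\big)$ in that setting.

## Appendix D. Technical Lemmas

We use four standard facts. For (F1) and (F2), see Tropp (2015, Chapters 5 and 4). For (F3) and (F4), see Ledoux and Talagrand (1991, Chapters 3 and 1).

**(F1) Chernoff bounds.** Let $Z_l$ be independent positive semidefinite $d\times d$ matrices with $\|Z_l\|\le b$, and let $a\ge\|\sum_l\mathbb EZ_l\|$. Then $\mathbb E\operatorname{tr}\exp(\sum_lZ_l/b)\le d\,e^{(e-1)a/b}$. Consequently,
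$$\Pr\Big[\Big\|\sum_lZ_l\Big\|\ge2a+b(\log d+u)\Big]\le e^{-u}.$$
For a binomial variable $Z$, each of the events $Z\ge2\mathbb EZ+u$ and $Z\le\mathbb EZ/2-u$ has probability at most $e^{-u}$.

**(F2) Gaussian series.** For fixed $d_1\times d_2$ matrices $B_i$ and independent standard Gaussians $\gamma_i$,
$$\Big(\mathbb E\Big\|\sum_i\gamma_iB_i\Big\|\Big)^2\le2\log(d_1+d_2)\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big\}.$$

**(F3) Dual Sudakov inequality.** For any norm $\|\cdot\|_*$ on $\mathbb R^n$, the ball $\mathbb B$ has an $r$-net in that norm with log-cardinality at most $C(\mathbb E\|\gamma\|_*)^2/r^2$, where $\gamma\sim N(0,I_n)$.

**(F4) Gaussian concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell\sqrt{2u}$ with probability at most $e^{-u}$.

**Lemma 4.** If $T$ is Haar distributed on a compact group, then $\kappa=\max_\pi c_\pi/d_\pi$.

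*Proof.* We have $\kappa=\sup_{\|B\|_F=1}\mathbb E|\operatorname{tr}(B^*T)|^2$, and allowing complex $B$ does not change the supremum. Choose a unitary basis in which $T$ is block diagonal, with $c_\pi$ identical blocks for each $\pi$. Let $B_\pi$ be the sum of the corresponding diagonal blocks of $B$. Schur orthogonality and Cauchy–Schwarz give
$$\mathbb E|\operatorname{tr}(B^*T)|^2=\sum_\pi\|B_\pi\|_F^2/d_\pi\le\max_\pi(c_\pi/d_\pi)\,\|B\|_F^2.$$
Equality holds when $B$ has identical diagonal blocks for a maximizing $\pi$ and is zero elsewhere. ∎

A free permutation action is a sum of $n/|G|$ regular representations, so $c_\pi/d_\pi=n/|G|$ for every $\pi$.

**Lemma 5.** Let $x$ be uniform on $\mathbb S^{d-1}$ with $d\ge2$. Let $w$ be a function of the signs of $P\ge d$ fixed linear functionals of $x$. Then $\Pr[\|w-x\|\le\delta]\le(35P\delta/d)^{d-1}$.

*Proof.* At most $2\sum_{i<d}\binom{P-1}{i}\le(4eP/d)^{d-1}$ sign patterns have positive probability (Cover, 1965). The intersection of the sphere with a ball of radius $\delta$ lies in a cap of angular radius at most $\pi\delta$. Such a cap has normalized measure at most $(\pi\delta)^{d-1}$. Multiplying the two bounds proves the claim. ∎
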